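# A SHORT PROOF OF THE DENARDO–MILLER OPTIMALITY CONDITION FOR DISCRETE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**0. Summary.** For Markov decision problems with finitely many states and decisions, Denardo and Miller characterized the policies that are optimal under Veinott's average overtaking criterion and showed that one of them is stationary. We give a short, self-contained proof of their theorem. The discounted optimality inequality, evaluated along a policy, is an inequality between real sequences. The theorem follows by letting the discount factor tend to 1 and the horizon tend to infinity, in the two possible orders. No assumption on the chain structure is made.

**1. Introduction.** We use the model and notation of Denardo and Miller [3]. A system with states $1,\dots,N$ is observed at epochs $1,2,\dots$. In state $i$ a decision $k$ is taken from a finite nonempty set $M_i$. It earns $r(i,k)$ and moves the system to state $j$ with probability $p(j:i,k)$. Each $\delta$ in $Z=\times_{i=1}^N M_i$ determines a return vector $r(\delta)$ and a stochastic matrix $P(\delta)$, with entries $r(i,\delta_i)$ and $p(j:i,\delta_i)$.

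A policy is a sequence $\Pi=(\pi^1,\pi^2,\dots)$ in $Z^\infty$, and $\delta^\infty=(\delta,\delta,\dots)$ is called stationary. For $n\ge0$ and an $N$-vector $u$, put

$$P_\Pi^n=P(\pi^1)\cdots P(\pi^n),\qquad V(n,\Pi)=\sum_{l=1}^nP_\Pi^{l-1}r(\pi^l),\qquad H_\Pi^n(u)=V(n,\Pi)+P_\Pi^nu,$$

where $P_\Pi^0=I$. Inequalities, maxima and limits of vectors are taken coordinatewise. Policy $\Pi$ is *Veinott-optimal* if

$$\liminf_{n\to\infty}\,n^{-1}\sum_{l=1}^n\{V(l,\Pi)-V(l,\Delta)\}\ge0\qquad\text{for every }\Delta\in Z^\infty.\tag{1}$$

Let $P_\delta^*$ be the Cesàro limit of the powers of $P(\delta)$. Following Blackwell [1], define the gain $g^\delta=P_\delta^*r(\delta)$, which satisfies $P(\delta)g^\delta=g^\delta$, and let the bias $w^\delta$ be the unique solution of

$$r(\delta)+P(\delta)w^\delta=w^\delta+g^\delta,\qquad P_\delta^*w^\delta=0.\tag{2}$$

Set

$$g_i^*=\max\{g_i^\delta:\delta\in Z\},\qquad w_i^*=\max\{w_i^\delta:\delta\in Z,\ g_i^\delta=g_i^*\}.$$

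Call $\lambda\in Z$ *$(g,w)$-optimal* if $g^\lambda=g^*$ and $w^\lambda=w^*$. Veinott [11] conjectured that $\lambda^\infty$ then satisfies (1). The conjecture is contained in the following result of [3].

**THEOREM 1.** *In the finite model above, a policy $\Pi\in Z^\infty$ is Veinott-optimal if and only if*

$$H_\Pi^n(w^*)=w^*+ng^*\quad\text{for every }n,\qquad\text{and}\qquad\lim_{n\to\infty}n^{-1}\sum_{l=1}^nP_\Pi^lw^*=0.\tag{3}$$

*A $(g,w)$-optimal $\lambda\in Z$ exists, and a stationary policy $\delta^\infty$ is Veinott-optimal if and only if $\delta$ is $(g,w)$-optimal.*

The same proof applies when $Z^\infty$ is replaced by the class of all randomized history-remembering policies, as we explain at the end of Section 2.

The main difficulty is to show that the Cesàro means of $P_\Pi^nw^*$ have nonnegative lower limit whenever $\Pi$ is a serious competitor. Denardo and Miller isolate the decisions that attain equality in the undiscounted optimality equations. They show that other decisions are used finitely often in expectation, truncate the policy, and solve a second decision problem with return $-w^*$. They also sketch an alternative that rests on Derman's theorem [4] on limiting state frequencies. Lippman [7] went on to prove the equivalence of Veinott's criterion with Blackwell's near-optimality.

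Sladký [9], [10] obtained optimality conditions from an exact recurrence for the expected return, which in [10] extends the Laurent expansion of Miller and Veinott [8]. The shortest earlier route known to us is of this kind. One takes a policy that is optimal for all discount factors near 1 and carries its expansion to a third coefficient. One then derives three nested optimality inequalities for each state and decision, and shows that the first strict one dominates when many epochs remain.

The proof below needs no third coefficient, no classification of decisions, no truncation, no second decision problem and no theorem on state frequencies. It uses the discounted optimality inequality and the two-term expansion of the discounted value, both of which are reproved in Lemma 1. The difficult step comes from averaging that inequality over time while the discount factor is held fixed.

Several ingredients are borrowed. The decomposition (7) and the three intermediate goals in the proof of Lemma 2 are adapted from [3]. Comparing coefficients as the discount factor tends to 1 goes back to [1]. The closest precedent we know for the averaging step is in weak KAM theory. There Davini, Fathi, Iturriaga and Zavidovique ([2], Proposition 3.1) integrate a discounted inequality against a Mather measure, for deterministic problems with constant gain. Our contribution is to apply such an average directly along a nonstationary policy in the multichain model, so that one inequality yields all three goals.

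**2. The proof.** Write $\|u\|=\max_i|u_i|$, and write $\bar a_n=n^{-1}\sum_{l=1}^na_l$ for the means of any sequence $a_n$. For $0<c<1$ let

$$v_c^\delta=\sum_{n=0}^\infty c^nP(\delta)^nr(\delta),\qquad v_c=\max_{\delta\in Z}v_c^\delta .$$

Lemma 1 collects classical facts about stationary policies ([1], [6], [11]). Lemma 2 is the substance of the proof.

**LEMMA 1.** (a) *For every $\delta\in Z$, $\;n^{-1}\sum_{l=1}^n\{V(l,\delta^\infty)-lg^\delta-w^\delta\}\to0$.*

(b) *$r(\delta)+cP(\delta)v_c\le v_c$ for every $\delta\in Z$ and every $c\in(0,1)$.*

(c) *The error $\varepsilon_c=\|v_c-g^*/(1-c)-w^*\|$ tends to $0$ as $c\to1$.*

(d) *A $(g,w)$-optimal $\lambda\in Z$ exists.*

**PROOF.** Fix $\delta$ and abbreviate $P=P(\delta)$. By (2), $P^nr(\delta)=g^\delta+P^nw^\delta-P^{n+1}w^\delta$. Summing with weights $1$, and then with weights $c^n$, gives

$$V(l,\delta^\infty)=lg^\delta+w^\delta-P^lw^\delta,\qquad v_c^\delta=\frac{g^\delta}{1-c}+w^\delta-(1-c)\sum_{n=1}^\infty c^{n-1}P^nw^\delta .$$

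The Cesàro means of $P^nw^\delta$ tend to $P_\delta^*w^\delta=0$, and hence so do the Abel means. This proves (a) and also

$$v_c^\delta=g^\delta/(1-c)+w^\delta+o(1)\qquad\text{as }c\to1.\tag{4}$$

Since $Z$ is finite, (4) gives

$$(v_c)_i-\frac{g_i^*}{1-c}=\max_{\delta\in Z}\Big\{\frac{g_i^\delta-g_i^*}{1-c}+w_i^\delta+o(1)\Big\}\to w_i^*,$$

which is (c).

For (b), fix $c$ and choose $\lambda\in Z$ to maximize the sum of the coordinates of $v_c^\lambda$. For every $\delta\in Z$,

$$v_c^\delta-v_c^\lambda=\sum_{n=0}^\infty c^nP(\delta)^n\,[\,r(\delta)+cP(\delta)v_c^\lambda-v_c^\lambda\,].\tag{5}$$

Coordinate $j$ of the bracket depends only on $\delta_j$ and vanishes if $\delta_j=\lambda_j$. If it were positive for some decision, then by (5) changing $\lambda$ to that decision in state $j$ alone would increase the sum. So the bracket is nonpositive for every $\delta$. Then (5) shows that $v_c^\lambda=v_c$, and (b) follows.

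Finally, since $Z$ is finite, one $\lambda$ satisfies $v_c^\lambda=v_c$ along a sequence $c\to1$. Comparing (4) with (c) gives $g^\lambda=g^*$ and $w^\lambda=w^*$. □

Now fix a policy $\Pi$ and a state $i$. For $n\ge0$ put

$$R_n=V(n,\Pi)_i,\qquad x_n=(P_\Pi^ng^*)_i,\qquad y_n=(P_\Pi^nw^*)_i,$$

and

$$D_n=R_n-ng_i^*-w_i^*,\qquad L_n=ng_i^*+w_i^*-H_\Pi^n(w^*)_i.\tag{6}$$

The sequences $x_n$ and $y_n$ are bounded, $x_0=g_i^*$, $L_0=0$, and

$$D_n=-L_n-y_n.\tag{7}$$

Condition (3) says that, for every $i$, all the $L_n$ vanish and $\bar y_n\to0$.

**LEMMA 2.** *Suppose $D_n$ does not tend to $-\infty$. Then $L_n$ is nondecreasing with a finite limit $L\ge0$, and $\liminf_{n\to\infty}\bar y_n\ge0$.*

**PROOF.** Let $u_n=(P_\Pi^nv_c)_i$. The rows of $P_\Pi^n$ are probability vectors, so

$$|u_n-x_n/(1-c)-y_n|\le\varepsilon_c\qquad\text{for all }n.\tag{8}$$

Multiplying Lemma 1(b), with $\delta=\pi^n$, by row $i$ of $P_\Pi^{n-1}$ gives

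$$R_n-R_{n-1}+cu_n\le u_{n-1}.\tag{9}$$

We use (9) in two forms. Substituting (8) gives the one-step form

$$R_n-R_{n-1}-x_n+cy_n-y_{n-1}\le\frac{x_{n-1}-x_n}{1-c}+2\varepsilon_c.\tag{10}$$

Summing (9) gives $R_n\le u_0-u_n+(1-c)\sum_{l=1}^nu_l$. With (8), this yields the averaged form

$$R_n/n\le\bar x_n+(1-c)(\bar y_n+\varepsilon_c)+2\|v_c\|/n.\tag{11}$$

Both forms hold for all $n\ge1$ and all $c\in(0,1)$, and $R_n,x_n,y_n$ do not depend on $c$.

*First, $x_n=g_i^*$ for every $n$.* Letting $c\to1$ in (10) shows that $x_n\le x_{n-1}$. So $x_n$ has a limit $x\le g_i^*$. By hypothesis $D_n$ is bounded below along a subsequence, so $\limsup R_n/n\ge g_i^*$. Letting $n\to\infty$ in (11) therefore gives

$$g_i^*\le x+(1-c)(\|w^*\|+\varepsilon_c).$$

Letting $c\to1$ gives $x=g_i^*$, so $x_n$ is constant.

*Second, $L_n$ is nondecreasing and bounded.* The fraction in (10) now vanishes, and letting $c\to1$ gives

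$$L_{n-1}-L_n=R_n-R_{n-1}-g_i^*+y_n-y_{n-1}\le0 .$$

If $L_n\to\infty$, then $D_n\to-\infty$ by (7), contrary to hypothesis. So $L_n$ has a finite limit $L\ge L_0=0$.

*Third, $\liminf\bar y_n\ge0$.* By (7), $D_n$ is bounded, so $R_n/n\to g_i^*$. Also $\bar x_n=g_i^*$. Letting $n\to\infty$ in (11) with $c$ fixed leaves

$$0\le(1-c)\big(\liminf_{n\to\infty}\bar y_n+\varepsilon_c\big).$$

Divide by $1-c$ and let $c\to1$. □

**PROOF OF THEOREM 1.** By Lemma 2 and (7), either $\bar D_n\to-\infty$, or $\limsup\bar D_n=-L-\liminf\bar y_n\le0$. Thus

$$\limsup_{n\to\infty}\bar D_n\le0\qquad\text{for every policy and every state.}\tag{12}$$

Coordinate $i$ of the average in (1) is $\bar D_n$ for $\Pi$ minus $\bar D_n$ for $\Delta$. So if $\Pi$ has $\bar D_n\to0$ in every state, it is Veinott-optimal by (12). Conversely, let $\Pi$ be Veinott-optimal, and take $\Delta=\lambda^\infty$ with $\lambda$ as in Lemma 1(d). By Lemma 1(a), $\Delta$ has $\bar D_n\to0$. Hence $\Pi$ has $\liminf\bar D_n\ge0$, and (12) gives $\bar D_n\to0$. We have shown that

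$$\Pi\text{ is Veinott-optimal if and only if }\bar D_n\to0\text{ in every state.}\tag{13}$$

If (3) holds, then $\bar D_n\to0$ by (7). If $\bar D_n\to0$, then Lemma 2 applies, and (7) gives $\bar y_n\to-L$. The lemma says that both $L$ and $\lim\bar y_n$ are nonnegative, so both are zero. Since $0=L_0\le L_n\le L$, all the $L_n$ vanish. Thus (13) is the asserted characterization (3).

Finally, for $\Pi=\delta^\infty$, Lemma 1(a) gives

$$\bar D_n=\tfrac12(n+1)(g_i^\delta-g_i^*)+w_i^\delta-w_i^*+o(1).$$

This tends to $0$ in every state exactly when $\delta$ is $(g,w)$-optimal, and such a $\delta$ exists by Lemma 1(d). □

It remains to justify the remark on randomized history-remembering policies. For such a policy, let $V(n,\Pi)_i$ be the expected return in the first $n$ epochs, and let row $i$ of $P_\Pi^n$ be the distribution of the state at epoch $n+1$, both given initial state $i$. The form of $\Pi$ was used only to derive (9). Lemma 1(b) says that

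$$r(j,k)+c\sum_{m=1}^Np(m:j,k)(v_c)_m\le(v_c)_j\qquad\text{for every }j\text{ and every }k\in M_j.$$

Taking expectations, with $(j,k)$ the state and decision at epoch $n$, gives (9) again. Hence Theorem 1 holds with both $\Pi$ and $\Delta$ ranging over this larger class. The reduction of Derman and Strauch [5], invoked for this purpose in [3], is not needed.

## REFERENCES

[1] BLACKWELL, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* **33** 719–726.

[2] DAVINI, A., FATHI, A., ITURRIAGA, R. and ZAVIDOVIQUE, M. (2016). Convergence of the solutions of the discounted equation: the discrete case. *Math. Z.* **284** 1021–1034. arXiv:1607.08295.

[3] DENARDO, E. V. and MILLER, B. L. (1968). An optimality condition for discrete dynamic programming with no discounting. *Ann. Math. Statist.* **39** 1220–1227.

[4] DERMAN, C. (1964). On sequential control processes. *Ann. Math. Statist.* **35** 341–349.

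[5] DERMAN, C. and STRAUCH, R. E. (1966). A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* **37** 276–278.

[6] HOWARD, R. A. (1960). *Dynamic Programming and Markov Processes.* Wiley, New York.

[7] LIPPMAN, S. A. (1969). Criterion equivalence in discrete dynamic programming. *Operations Res.* **17** 920–923.

[8] MILLER, B. L. and VEINOTT, A. F. (1969). Discrete dynamic programming with a small interest rate. *Ann. Math. Statist.* **40** 366–370.

[9] SLADKÝ, K. (1973). Necessary and sufficient optimality conditions for average reward of controlled Markov chains. *Kybernetika* **9** 124–137.

[10] SLADKÝ, K. (1974). On the set of optimal controls for Markov chains with rewards. *Kybernetika* **10** 350–367.

[11] VEINOTT, A. F. (1966). On finding optimal policies in discrete dynamic programming with no discounting. *Ann. Math. Statist.* **37** 1284–1294.
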